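\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\title{A List Version of the Quantum Sanov Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\st}{\mathcal{S}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
The quantum Sanov theorem provides typical subspaces which separate a set $\Psi$ of states on $\cc^d$ from a reference state at the optimal rate, but these subspaces depend on the reference state. We determine the extent of this dependence. Consider all references with eigenvalues at least $\kappa$, where $\kappa>0$ is small and fixed. For every $\Psi$ whose closure is not unitarily invariant, the number of sequences of typical subspaces needed to come within $\eps$ of the optimal rate for each reference is of exact order $\eps^{-d(d-1)}$. For all other $\Psi$ one sequence suffices, as it does classically. The underlying rigidity persists at finite block length $n$. For a single non-tracial state and two isospectral references at distance $\delta$ near a generic state, every test with prescribed error of the first kind misses the optimal error of the second kind for one of them by a factor $e^{cn\delta}/\mathrm{poly}(n)$.
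\end{abstract}

\section{Introduction}

The subject of this article is the amount of information about the reference state that has to be built into the typical subspaces of the quantum Sanov theorem.

Classically none is needed. Given a set $\Omega$ of distributions on a finite alphabet, the strings whose empirical distribution is close to $\Omega$ form a \emph{typical set} for each member of $\Omega$. Under any i.i.d.\ reference source $Q$ the probability of this set decays at the best possible rate, the relative entropy distance from $\Omega$ to $Q$ (cf.\ \cite{hoeffding}).

Bjelakovi\'c, Deuschel, Kr\"uger, Seiler, Siegmund-Schultze and Szko\l a \cite{sanov} proved that a set $\Psi$ of quantum states likewise has \emph{typical subspaces} separating it from a reference state $\vphi$ at the optimal rate $S(\Psi,\vphi)$ (see also \cite{hayashi1}). By an example they showed that the subspaces cannot in general be chosen independently of $\vphi$. N\"otzel \cite{noetzel} gave a construction which uses only an eigenbasis of $\vphi$.

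The negative statement has since been strengthened. The best rate against a set of references can lie below the rate against its worst member \cite{bbh}, even if there are only two members \cite{msw}. Tests which ignore the reference achieve certain smaller divergences \cite{keyl,hayashi2}. The result closest to ours is due to Ferrezuelo-Oteo, Vazquez-Vilar and Koch \cite{fvk}, who build on work of Hayashi and Fang \cite{hf}: if $\Psi$ consists of one state other than $\idn/d$, then every sequence of tests is suboptimal for at least one reference.

These results say that one sequence is not enough. We ask how many are needed if a loss $\eps$ in the rate is tolerated. One might expect an error $\delta$ in the reference to cost only $\delta^2$, as is usual near an optimum. One might also expect that for a simple or very symmetric $\Psi$ only a few parameters of the reference matter. Neither is the case. For references with eigenvalues above a small fixed level we find just two possibilities: either the closure of $\Psi$ is unitarily invariant and one sequence suffices, or the shortest list has length of order $\eps^{-d(d-1)}$. In the second case
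\[
d(d-1)\log_2(1/\eps)+O(1)
\]
bits of classical information about the reference are necessary and sufficient. Thus rounding the entire eigenbasis in N\"otzel's construction is optimal up to a constant number of bits.

For a single state $\psi\ne\idn/d$ we obtain two further statements. Among the generic references, which form an open set of full measure in dimension $d^2-1$, a fixed sequence can be optimal only on a set of dimension $d-1$. And on $n$ copies, two nearby isospectral generic references can share a test that is optimal up to polynomial factors only if their distance is $O(\ln n/n)$.

The lower bound has two ingredients. The first is an inequality for two nearby references. We pass to their geometric means, as in \cite{msw}, and use complex interpolation, as in \cite{beigi,sbt}. The new point is to let the boundary data oscillate between the two references. Varying the frequency then isolates each off-diagonal entry of their difference. The second ingredient is a fact about an arbitrary closed set of states: for almost every $\vphi$, the member closest to $\vphi$ in relative entropy either commutes with $\vphi$ or has no vanishing off-diagonal entry in the eigenbasis of $\vphi$.

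\section{A list version of the quantum Sanov theorem}

Let $d\ge2$. We identify states on $\cc^d$ with density matrices, denote their set by $\st$, and put $\st_\kappa:=\{\vphi\in\st:\vphi\ge\kappa\idn\}$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_q$ for the Schatten norms and $\lambda(\vphi)$ for the decreasingly ordered vector of eigenvalues. A \emph{test} on $n$ copies is an operator $0\le T\le\idn$ on $(\cc^d)^{\otimes n}$. For a positive definite matrix $a$, not necessarily of trace one, and a non-empty set $\Psi\subseteq\st$ let
\[
a^{\otimes n}(T):=\tr a^{\otimes n}T,\qquad S(\psi,a):=\tr\psi(\ln\psi-\ln a),\qquad S(\Psi,a):=\inf_{\psi\in\Psi}S(\psi,a).
\]
A sequence $\{p_n\}$ of projections is \emph{$\Psi$-typical} if $\psi^{\otimes n}(p_n)\to1$ for all $\psi\in\Psi$. It is \emph{$\eps$-optimal} for a faithful state $\vphi$ if
\[
\limsup_{n\to\infty}\frac1n\ln\vphi^{\otimes n}(p_n)\le-S(\Psi,\vphi)+\eps .
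\]
For faithful references the theorem of \cite{sanov} reads as follows.

\begin{theorem}[Quantum Sanov Theorem]
For every $\Psi$ and every faithful $\vphi$ there is a $\Psi$-typical sequence which is $0$-optimal for $\vphi$. No $\Psi$-typical sequence has a larger separation rate.
\end{theorem}

For a set $\Phi$ of faithful states let $N(\Psi,\Phi,\eps)$ be the least length of a list of $\Psi$-typical sequences which contains an $\eps$-optimal one for each $\vphi\in\Phi$.

If the closure $\overline\Psi$ is invariant under unitary conjugation, then $N(\Psi,\Phi,0)=1$ by the spectrum estimation of Keyl and Werner \cite{kw}. Indeed, let $p_n$ project onto the isotypic components whose normalized Young frames are within $n^{-1/4}$ of $\lambda(\Psi)$. This sequence is typical. Its rate against $\vphi$ is at least the classical relative entropy distance from $\lambda(\Psi)$ to $\lambda(\vphi)$, and by invariance this is at least $S(\Psi,\vphi)$. Our main result covers all other sets.

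\begin{theorem}[List Theorem]\label{main}
Let $\Psi\subseteq\st$ be such that $\overline\Psi$ is not unitarily invariant. For every sufficiently small $\kappa>0$ there are constants $c,C>0$, depending on $\Psi$ and $\kappa$, such that
\begin{equation}\label{eq:main}
c\,\eps^{-d(d-1)}\le N(\Psi,\st_\kappa,\eps)\le C\,\eps^{-d(d-1)},\qquad 0<\eps\le1 .
\end{equation}
The lower bound holds already for the references with one suitable fixed spectrum. If $\Psi=\{\psi\}$ with $\psi\ne\idn/d$, then $\st_\kappa$ may be replaced in (\ref{eq:main}) by any compact set of faithful states with non-empty interior in $\st$.
\end{theorem}

Without a lower bound on the eigenvalues there may be no finite list at all (see the last section).

We call a faithful state $\vphi$ \emph{regular} for $\Psi$ if
\begin{itemize}
\item[(R1)] $S(\cdot,\vphi)$ has a unique minimizer $\psi_\vphi$ on $\overline\Psi$,
\item[(R2)] the ratios $\lambda_j(\vphi)/\lambda_k(\vphi)$, $j\ne k$, are pairwise distinct (so the spectrum is simple),
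\item[(R3)] in the eigenbasis of $\vphi$ no off-diagonal entry of $\psi_\vphi$ vanishes.
\end{itemize}
For $\Psi=\{\psi\}$ with $\psi\neq\idn/d$ the regular states form an open set of full measure, since each function $U\mapsto(U^*\psi U)_{jk}$ is analytic on the unitary group and not identically zero. For general $\Psi$ the minimizer moves with $\vphi$, and we need the following result, proved in Section~\ref{sec:reg}.

\begin{proposition}\label{reg}
Let $\Psi\subseteq\st$ be non-empty. Almost every faithful $\vphi$ satisfies (R1) and (R2), and either commutes with $\psi_\vphi$ or is regular. If $\overline\Psi$ is not unitarily invariant, the regular states form a set of positive measure.
\end{proposition}

Near a regular state, a nearly optimal sequence and the spectrum together determine the reference.

\begin{theorem}[Rigidity]\label{rigid}
Let $\vphi_0$ be regular for $\Psi$. There are a neighbourhood $O\subseteq\st$ of $\vphi_0$ and a constant $C$ such that, whenever $\eps\ge0$ and one $\Psi$-typical sequence is $\eps$-optimal for both $\vphi_+,\vphi_-\in O$,
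\[
\|\vphi_+-\vphi_-\|\le C\bigl(\eps+|\lambda(\vphi_+)-\lambda(\vphi_-)|\bigr).
\]
In particular, the regular states for which a given $\Psi$-typical sequence is $0$-optimal form a set of Hausdorff dimension at most $d-1$.
\end{theorem}

For a single state $\psi\ne\idn/d$ the dimension $d-1$ is attained, by Proposition~\ref{noe} below. In this case we can also compare with the exact optimum
\[
\beta_{\alpha,n}(\psi,\vphi):=\min\{\vphi^{\otimes n}(T):\ T\text{ a test},\ \psi^{\otimes n}(T)\ge1-\alpha\}.
\]

\begin{theorem}\label{finite}
Let $\vphi_0$ be regular for $\{\psi\}$ and $\alpha\in(0,1)$. There are a neighbourhood $O\subseteq\st$ of $\vphi_0$ and constants $c,C,n_0>0$ such that for $n\ge n_0$ and all $\vphi_\pm\in O$ with the same spectrum
\[
c\,n\delta-C\ln n\le\min_T\max_\pm\,\ln\frac{\vphi_\pm^{\otimes n}(T)}{\beta_{\alpha,n}(\psi,\vphi_\pm)}\le Cn\delta .
\]
Here $\delta=\|\vphi_+-\vphi_-\|$, and $T$ runs over the tests with $\psi^{\otimes n}(T)\ge1-\alpha$.
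\end{theorem}

For $\ln n/n\ll\delta\ll n^{-1/2}$ the trace distance between $\vphi_+^{\otimes n}$ and $\vphi_-^{\otimes n}$ tends to zero. Nevertheless no test is within a polynomial factor of the optimum for both.

The lower bounds rest on the next lemma. Let $\psi$ and $a$ have eigenvalues $\mu_j$, $\lambda_k$ and orthonormal eigenvectors $u_j$, $v_k$. Following \cite{ns}, consider the random variable with value $\ln(\mu_j/\lambda_k)$ on an outcome of probability $\mu_j|\langle u_j,v_k\rangle|^2$. Its mean is $S(\psi,a)$ and its variance is
$V(\psi,a)=\tr\psi(\ln\psi-\ln a)^2-S(\psi,a)^2$.
Let $L_n(\psi,a)$ be the sum of $n$ independent copies.

\begin{lemma}\label{interp}
Let $W$ be an entire function with values in the invertible $d\times d$ matrices. Assume that $W$ is bounded on the strip $0\le\operatorname{Re}z\le1$, unitary on the imaginary axis, and that $W(0)=\idn$. Put $a:=\exp(2W'(0))>0$. Let $T$ be a test with
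\begin{equation}\label{eq:bd}
\bigl(W(1+it)W(1+it)^*\bigr)^{\otimes n}(T)\le e^{-nR},\qquad t\in\rr .
\end{equation}
Then for all $\psi\in\st$, $x\in\rr$ and $\tau\in(0,1)$
\begin{equation}\label{eq:interp}
\psi^{\otimes n}(T)^{1/2}\le\pp\bigl(L_n(\psi,a)>x\bigr)^{1/2}+(n+1)^{2d}\,\|W(\tau)^{-1}a^{\tau/2}\|^n\,e^{\tau(x-nR)/2}.
\end{equation}
In particular, if tests $T_n$ satisfy (\ref{eq:bd}) for all large $n$ and $\psi^{\otimes n}(T_n)\to1$, then $R\le S(\psi,a)$.
\end{lemma}

\noindent\textbf{Proof:}
Let $q=2/(1-\tau)$, and let $Z=U|Z|$ be an operator on $(\cc^d)^{\otimes n}$ with $\|Z\|_q=1$. The function
\[
z\mapsto T^{1/2}\,W(z)^{\otimes n}\,U|Z|^{q(1-z)/2},
\]
with powers taken on the support, is holomorphic and bounded on the strip. Its Hilbert--Schmidt norm is at most $1$ for $\operatorname{Re}z=0$ and at most $e^{-nR/2}$ for $\operatorname{Re}z=1$. The three lines theorem at $z=\tau$ therefore gives, for every operator $X$,
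\begin{equation}\label{eq:three}
\|T^{1/2}X\|_2\le e^{-\tau nR/2}\,\|(W(\tau)^{-1})^{\otimes n}X\|_q .
\end{equation}

We now split according to the likelihood ratio, in the spirit of \cite{li}. Write $\psi^{\otimes n}=\sum_{\mu>0}\mu E_\mu$ and $a^{\otimes n}=\sum_\lambda\lambda F_\lambda$. Each spectral decomposition has at most $(n+1)^d$ terms. The operators $X_{\mu\lambda}:=\sqrt\mu F_\lambda E_\mu$ are Hilbert--Schmidt orthogonal and add up to $(\psi^{\otimes n})^{1/2}$. The sum of those with $\mu>e^x\lambda$ has squared norm $\pp(L_n>x)$. For each of the others, $\tr E_\mu\le1/\mu$ implies
\[
\|(a^{-\tau/2})^{\otimes n}X_{\mu\lambda}\|_q\le\lambda^{-\tau/2}\mu^{1/2}(\tr E_\mu)^{(1-\tau)/2}\le e^{\tau x/2}.
\]
Since $\psi^{\otimes n}(T)^{1/2}=\|T^{1/2}(\psi^{\otimes n})^{1/2}\|_2$, the triangle inequality and (\ref{eq:three}) yield (\ref{eq:interp}).

Finally, suppose $S(\psi,a)<R'<R$ and take $x=nR'$. As $\|W(\tau)^{-1}a^{\tau/2}\|=1+O(\tau^2)$, the right side of (\ref{eq:interp}) tends to zero for small fixed $\tau$. $\qquad\Box$

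\section{Proof of the main theorems}

Two known results will be used. The first is Theorem~2 of \cite{noetzel}, with the tolerance in the construction set to $n^{-1/4}$. The second is the achievability construction of \cite{li}.

\begin{proposition}\label{noe}
For every $\Psi$ and every orthonormal basis of $\cc^d$ there is a $\Psi$-typical sequence which is $0$-optimal for all faithful states diagonal in that basis.
\end{proposition}

\begin{proposition}\label{lip}
For $\psi\in\st$, faithful $\vphi$, and all $n$ and $x$, there is a test $T$ with $\vphi^{\otimes n}(T)\le e^{-x}$ and $\psi^{\otimes n}(T)\ge\pp(L_n(\psi,\vphi)\ge x)$.
\end{proposition}

Next we construct the function $W$ for two references. Fix $K>0$, and let $\sigma$ be positive definite with eigenvalues $\lambda_j$ and $\|\ln\sigma\|\le K$. Matrix entries refer to an eigenbasis of $\sigma$. Put $\nu_{jk}:=\frac12\ln(\lambda_k/\lambda_j)$, $b(x):=x/\sinh x$ and $J:=[K+1,K+2]$. For Hermitian $Y$ define
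\[
\Xi(\psi,\sigma,Y):=\max_{\omega\in J}\Bigl|\sum_{j,k}\psi_{kj}Y_{jk}\,b(\omega+\nu_{jk})\Bigr| .
\]

\begin{lemma}\label{osc}
Let $\psi\in\st$ and $\|Y\|\le1$. There are $W$ and $a$ as in Lemma~\ref{interp} with the following properties, where $C$ depends only on $d$ and $K$.
\begin{enumerate}
\item If $(\sigma^{1/2}e^{\pm Y}\sigma^{1/2})^{\otimes n}(T)\le e^{-nR}$ for both signs, then (\ref{eq:bd}) holds with $R-C\|Y\|^2$ in place of $R$.
\item $\|\ln a-\ln\sigma\|\le C\|Y\|$, and $\|W(\tau)^{-1}a^{\tau/2}\|\le\exp(C\tau^2\|Y\|)$ for $\tau\in(0,1)$.
\item $S(\psi,a)=S(\psi,\sigma)-\Xi(\psi,\sigma,Y)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
For $\omega\in J$ and $\vartheta\in\rr$ set
\[
W(z):=\sigma^{z/2}e^{B(z)},\qquad B(z)_{jk}:=\frac{Y_{jk}}4\sum_\pm e^{\pm i\vartheta}\,\frac{e^{(\nu_{jk}\pm\omega)z}-1}{\sinh(\nu_{jk}\pm\omega)} .
\]
Since $1\le|\nu_{jk}\pm\omega|\le2K+2$, we have $\|B(z)\|\le C\|Y\|$ on the strip. Moreover $B(0)=0$ and $B(z)^*=-B(-\bar z)$. Hence $W(it)$ is unitary, and
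\[
B(1+it)+B(1+it)^*=B(1+it)-B(-1+it)=\cos(\omega t+\vartheta)\,\sigma^{-it/2}Y\sigma^{it/2}.
\]
From $e^Be^{B^*}=e^{B+B^*}+O(\|B\|^2)$ we get
\[
W(1+it)W(1+it)^*\le e^{C\|Y\|^2}\,\sigma^{1/2}e^{\cos(\omega t+\vartheta)Y}\sigma^{1/2}.
\]
The function $s\mapsto(\sigma^{1/2}e^{sY}\sigma^{1/2})^{\otimes n}(T)$ is a non-negative combination of exponentials. It is thus convex, and on $[-1,1]$ it is largest at an endpoint. This proves item~1.

We have $\ln a=\ln\sigma+2B'(0)$. The matrix $W(\tau)^{-1}a^{\tau/2}-\idn$ is smooth in $(\tau,Y)$, with derivatives bounded uniformly in $\sigma,\omega,\vartheta$. It vanishes for $Y=0$, and it vanishes together with its $\tau$-derivative for $\tau=0$. So it is $O(\tau^2\|Y\|)$, and item~2 follows.

Finally $2B'(0)_{jk}=\frac12Y_{jk}\sum_\pm e^{\pm i\vartheta}b(\nu_{jk}\pm\omega)$. As $b$ is even,
\[
\tr\psi\,2B'(0)=\operatorname{Re}\Bigl(e^{i\vartheta}\sum_{j,k}\psi_{kj}Y_{jk}\,b(\omega+\nu_{jk})\Bigr).
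\]
Choosing $\omega$ and $\vartheta$ to maximize this expression gives item~3. $\qquad\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{rigid}:}
Put $K=\|\ln\vphi_0\|+1$ and $\delta=\|\vphi_+-\vphi_-\|$. The neighbourhood $O$ will be shrunk several times, which does not affect the constants.

\textsl{1. Centering.} Let $\sigma$ be the geometric mean of $\vphi_+$ and $\vphi_-$, that is, the positive solution of $\sigma\vphi_+^{-1}\sigma=\vphi_-$. With $Y^0:=\ln(\sigma^{-1/2}\vphi_+\sigma^{-1/2})$ we have
$\vphi_\pm=\sigma^{1/2}e^{\pm Y^0}\sigma^{1/2}$.
The matrix $\sigma$ is close to $\vphi_0$, and $\|Y^0\|$ is comparable to $\delta$. Taylor expansion gives, uniformly in $\psi$,
\begin{equation}\label{eq:mid}
S(\psi,\sigma)=\tfrac12\bigl(S(\psi,\vphi_+)+S(\psi,\vphi_-)\bigr)+O(\delta^2).
\end{equation}
Suppose a test satisfies $\vphi_\pm^{\otimes n}(T)\le e^{-nR_\pm}$, where $R_+-R_-=O(\delta)$. Then the hypothesis of item~1 of Lemma~\ref{osc} holds with
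\begin{equation}\label{eq:Y}
Y:=Y^0+\tfrac12(R_+-R_-)\idn,\qquad R:=\tfrac12(R_++R_-),
\end{equation}
and $\|Y\|=O(\delta)$.

\textsl{2. The quantity $\Xi$ controls the eigenbasis.} The poles of $b$ are the non-zero points of $i\pi\mathbb Z$. Distinct real translates of $b$ therefore have disjoint sets of poles and are linearly independent on $J$. By (R2), for $\sigma=\vphi_0$ the numbers $\nu_{jk}$, $j\neq k$, are distinct and non-zero. Together with (R3) and continuity this shows
\[
\Xi(\psi,\sigma,Y)\ge c\max_{j\ne k}|Y_{jk}|=c\max_{j\ne k}|Y^0_{jk}|
\]
for $\sigma$ near $\vphi_0$ and $\psi$ near $\psi_{\vphi_0}$. For the diagonal entries, perturbation of simple eigenvalues gives $\lambda_k(\vphi_+)-\lambda_k(\vphi_-)=2\lambda_k(\sigma)Y^0_{kk}+O(\delta^2)$. Hence, for small $O$ and $\psi$ near $\psi_{\vphi_0}$,
\begin{equation}\label{eq:control}
\delta\le C\bigl(\Xi(\psi,\sigma,Y)+|\lambda(\vphi_+)-\lambda(\vphi_-)|\bigr).
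\end{equation}

\textsl{3. Near optimality makes $\Xi$ small.} Let $S_\pm:=S(\Psi,\vphi_\pm)$ and $\Delta:=\ln\vphi_+-\ln\vphi_-$, so that $|S_+-S_-|\le\|\Delta\|=O(\delta)$. For $\eta>0$ and large $n$ we may take $R_\pm=S_\pm-\eps-\eta$ in (\ref{eq:Y}). Applying Lemmas~\ref{osc} and~\ref{interp} and letting $\eta\to0$ we obtain
\[
\tfrac12(S_++S_-)-\eps\le S(\psi,\sigma)-\Xi(\psi,\sigma,Y)+C\delta^2
\]
for all $\psi\in\Psi$, and by continuity for all $\psi\in\overline\Psi$. Let $\psi_\pm\in\overline\Psi$ be minimizers for $\vphi_\pm$. Then
\[
S(\psi_+,\vphi_-)=S_++\tr\psi_+\Delta\le S(\psi_-,\vphi_+)+\tr\psi_+\Delta=S_-+\tr(\psi_+-\psi_-)\Delta .
\]
With (\ref{eq:mid}) it follows that
\[
\Xi(\psi_+,\sigma,Y)\le\eps+C\delta\bigl(\delta+\|\psi_+-\psi_-\|\bigr).
\]
By (R1) and compactness, $\psi_\pm\to\psi_{\vphi_0}$ uniformly as $O$ shrinks. The last term can thus be absorbed into the left side of (\ref{eq:control}), which proves the inequality.

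For $\eps=0$ the inequality says that the states in $O$ for which the sequence is optimal form a Lipschitz image of a set of spectra. Spectra range over a simplex of dimension $d-1$, and countably many sets $O$ cover the regular states. $\qquad\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{main}:}

\textsl{1. The lower bound.} By Proposition~\ref{reg} there is a regular state $\vphi_0$. Its unitary orbit is a manifold of dimension $d(d-1)$ and lies in $\st_\kappa$ for $\kappa\le\lambda_d(\vphi_0)$. By Theorem~\ref{rigid}, the points of the orbit in $O$ for which one sequence is $\eps$-optimal form a set of diameter at most $C\eps$. Comparing volumes gives the lower bound. For $\Psi=\{\psi\}$ the regular states are dense, so $\vphi_0$ and $O$ can be taken inside any given open set.

\textsl{2. The upper bound.} Orthonormal bases up to phases form a compact manifold of dimension $d(d-1)$. Hence there are at most $C\eps^{-d(d-1)}$ bases such that each $\vphi\in\st_\kappa$ is within $\kappa\eps/2$ of an isospectral state $\vphi'$ which is diagonal in one of them. Then $e^{-\eps/2}\vphi'\le\vphi\le e^{\eps/2}\vphi'$. This implies $\vphi^{\otimes n}(p_n)\le e^{n\eps/2}\vphi'^{\otimes n}(p_n)$ and, by operator monotonicity of the logarithm, $S(\Psi,\vphi')\ge S(\Psi,\vphi)-\eps/2$. The sequences of Proposition~\ref{noe} for these bases form the required list. Every compact set of faithful states lies in some $\st_\kappa$. $\qquad\Box$

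\medskip\noindent\textbf{Proof of Theorem \ref{finite}:}
For the upper bound take an optimal test for $\vphi_+$ and use $e^{-C\delta}\vphi_+\le\vphi_-\le e^{C\delta}\vphi_+$.

For the lower bound let $\Lambda$ be the value of the minimax, attained at $T$. If $V(\psi,\vphi_0)$ were zero, each eigenvector of $\psi$ with positive eigenvalue would be an eigenvector of $\vphi_0$, contrary to (R3). So the Berry--Esseen theorem applies to $L_n(\psi,a)$ uniformly for $a$ near $\vphi_0$, and $V(\psi,a)^{1/2}$ is Lipschitz in $a$ there. Let $z_\alpha$ be the $\alpha$-quantile of the standard normal law. By Proposition~\ref{lip}, for large $n$ we have $\vphi_\pm^{\otimes n}(T)\le e^{-nR_\pm}$ with
\[
nR_\pm:=nS(\psi,\vphi_\pm)+z_\alpha\sqrt{nV(\psi,\vphi_\pm)}-C-\Lambda .
\]
Here $R_+-R_-=O(\delta)$. Take $Y,R$ from (\ref{eq:Y}) and $W,a$ from Lemma~\ref{osc}. Apply Lemma~\ref{interp} with the rate $R-C\|Y\|^2$ and
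\[
x:=nR-C_1n\delta(\delta+\tau)-\frac{4d+2}{\tau}\ln(n+1).
\]
For a large constant $C_1$, independent of $\tau$, the last term of (\ref{eq:interp}) is at most $1/(n+1)$. Hence $\pp(L_n(\psi,a)>x)\ge1-\alpha-2/(n+1)$, and Berry--Esseen gives
\[
x\le nS(\psi,a)+z_\alpha\sqrt{nV(\psi,a)}+C .
\]
Inserting items 2 and 3 of Lemma~\ref{osc} and (\ref{eq:mid}) we find
\[
n\,\Xi(\psi,\sigma,Y)\le\Lambda+Cn\delta\bigl(\delta+\tau+n^{-1/2}\bigr)+\frac C\tau\ln(n+1).
\]
By (\ref{eq:control}) the left side is at least $cn\delta$. It remains to fix $\tau$ and $O$ small and $n_0$ large. $\qquad\Box$

\section{Existence of regular reference states}\label{sec:reg}

\noindent\textbf{Proof of Proposition \ref{reg}:}
The idea is that an off-diagonal entry which vanishes on a set of positive measure produces a rotation symmetry preserving the entropy of the minimizer. We show that this symmetry must preserve the whole spectrum, and that this is possible only in the commuting case.

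\medskip
\textsl{1. Reduction.} Let $S(\rho)$ be the von Neumann entropy. For Hermitian $H$ put
\[
f(H):=\max_{\rho\in\overline\Psi}\bigl(\tr\rho H+S(\rho)\bigr).
\]
This function is convex and Lipschitz, $f(\ln\vphi)=-S(\Psi,\vphi)$, and adding a scalar to $H$ does not change the maximizers. Every maximizer is a subgradient. So wherever $f$ is differentiable, the maximizer is unique and equals $\rho(H):=\nabla f(H)$. The map $\rho(\cdot)$ is continuous on its domain. By Alexandrov's theorem \cite[Theorem 14.25]{villani} it is differentiable relative to its domain at almost every $H$, with a symmetric derivative $\rho'(H)$. In particular (R1) holds almost everywhere, and clearly so does (R2).

Suppose that $[H,\rho(H)]=0$ almost everywhere, and let $\xi$ be anti-Hermitian. By Fubini's theorem the Lipschitz function $t\mapsto f(e^{t\xi}He^{-t\xi})$ is then constant for almost all $H$. Hence $f$ is unitarily invariant. So is $\overline\Psi$, because by Pinsker's inequality $\psi\in\overline\Psi$ if and only if $S(\Psi,(1-t)\psi+t\idn/d)\to0$ as $t\searrow0$. Thus the second assertion of the proposition follows from the first.

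Consider the $H$ with simple spectrum at which $\rho'(H)$ exists. We divide them into finitely many measurable classes according to
\begin{itemize}
\item the rank of $\rho(H)$ and the multiplicities of its ordered eigenvalues,
\item the set $Z$ of pairs $(j,k)$, $j\ne k$, with $\rho(H)_{jk}=0$ in the ordered eigenbasis of $H$.
\end{itemize}
After removing a null set, each class consists of Lebesgue density points of itself. Fix a class $A$ with $Z\ne\emptyset$, a point $H_0\in A$, and $\rho_0:=\rho(H_0)$. We have to show that $[H_0,\rho_0]=0$. Note that an identity which holds on $A$ may be differentiated at any point of $A$ where both sides are differentiable, since $A$ has density one there.

\medskip
\textsl{2. Admissible vector fields.} Consider the manifold of triples $(U,h,\rho)$, with $U$ unitary, $h$ real diagonal with strictly decreasing entries, and $\rho$ Hermitian. Put
\[
H:=UhU^*,\qquad r:=\text{diagonal part of }U^*\rho U,\qquad M:=[h,U^*\rho U].
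\]
Then $(U,h,r,M)$ is another analytic parametrization, in which $M$ is anti-Hermitian with zero diagonal. Let $\Gamma$ be the set of triples with $H\in A$ and $\rho=\rho(H)$, and let $x_0\in\Gamma$ lie above $H_0$. We work near $x_0$.

Call an analytic vector field $X$ \emph{admissible} if $X\rho=\rho'(H)XH$ on $\Gamma$. If an analytic function $F$ vanishes on $\Gamma$, then so does $XF$. This follows by differentiating $F(U,h,\rho(UhU^*))=0$, since preimages of density points under the submersion $(U,h)\mapsto H$ are density points. For two admissible fields, all $X_1^mX_2^{m'}F$ therefore vanish at $x_0$. By Taylor expansion of their flows,
\begin{equation}\label{eq:flow}
F|_\Gamma=0\quad\Longrightarrow\quad F(e^{t_2X_2}e^{t_1X_1}x_0)=0\quad\text{for small }t_1,t_2 .
\end{equation}
Let $d_0$ be the rank of $\rho_0$. We extend $S$ from the states of rank $d_0$ to an analytic function near $\rho_0$, by summing $-\mu\ln\mu$ over the $d_0$ largest eigenvalues.

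\textsl{Rotations.} Regard $f$, $r$ and $M$ as functions of $(U,h)$ by setting $\rho=\rho(H)$. For anti-Hermitian $\eta$ let $\partial_\eta$ be the derivative along $Ue^{t\eta}$. Then
\[
\partial_\eta f=\tr\eta M,\qquad\partial f/\partial h_l=r_l .
\]
As $\rho'(H)$ is symmetric, the second derivatives of $f$ obey the usual commutation rules above $A$. Let $(j,k)\in Z$, and let $\xi$ be anti-Hermitian and supported in the block $\{j,k\}\times\{j,k\}$. Then $\partial_\xi f=0$ above $A$, and its derivatives vanish there too. Consequently $\partial_\xi r=0$ and
\[
\tr\eta\,\partial_\xi M=\partial_{[\xi,\eta]}f=\tr\eta[M,\xi],\qquad\text{so that}\quad\partial_\xi M=[M,\xi].
\]
Thus the field $X_\xi$ given by $\dot U=U\xi$, $\dot h=\dot r=0$, and $\dot M$ equal to the off-diagonal part of $[M,\xi]$, is admissible. Starting from a point with $M_{jk}=0$, its flow takes $M$ to $e^{-t\xi}Me^{t\xi}$. Since $S(\rho)=f-\sum_lh_lr_l$ on $\Gamma$, we also have $X_\xi S=0$ on $\Gamma$.

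If in addition $(k,l)\in Z$ and $l\ne j$, then $0=\partial_\xi M_{kl}=-\xi_{kj}M_{jl}$. Hence
\begin{equation}\label{eq:trans}
(j,k),(k,l)\in Z,\ j\ne l\quad\Longrightarrow\quad(j,l)\in Z .
\end{equation}

\textsl{Rays.} Let $\rho_0=\sum_m\mu_mQ_m$ be the spectral decomposition, the kernel included. Let $G$ be a Hermitian matrix commuting with $\rho_0$ such that
\begin{equation}\label{eq:G}
\tr Q_mG=(\tr Q_m)\ln\mu_m\qquad\text{whenever }\mu_m>0 .
\end{equation}
For $\rho$ near $\rho_0$ let $Q_m(\rho)$ be the spectral projection of the eigenvalues near $\mu_m$, and let $\mu_m(\rho)$ be their mean. Set $G(\rho):=\sum_mQ_m(\rho)(G+c_m(\rho))Q_m(\rho)$. The scalars $c_m(\rho)$ are chosen so that (\ref{eq:G}) holds for $Q_m(\rho),G(\rho),\mu_m(\rho)$, and $c_m=0$ for the kernel. Then $G(\rho)$ is analytic and $G(\rho_0)=G$.

On $\Gamma$ we have $\rho=\sum_m\mu_m(\rho)Q_m(\rho)$, with constant rank and trace. Differentiating, we see that any $\dot\rho=\rho'(H)\dot H$ satisfies $\tr\dot\rho=0$ and $Q_m\dot\rho\,Q_m=\dot\mu_mQ_m$, where $\dot\mu_m=0$ for the kernel. Hence $\dot S=-\tr G(\rho)\dot\rho$. On the other hand, differentiating $f=\tr\rho H+S(\rho)$ gives $\dot S=-\tr H\dot\rho$. By the symmetry of $\rho'(H)$,
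\[
\rho'(H)\bigl(H-G(\rho)\bigr)=0\quad\text{on }\Gamma .
\]
So the field $\dot H=H-G(\rho)$, $\dot\rho=0$ is admissible. We lift it to $(U,h)$ by requiring that $U^*\dot U$ have zero diagonal. Its orbit through $x_0$ is given by $\rho=\rho_0$ and
\[
H(s)=G+s(H_0-G),\qquad s\text{ near }1 .
\]
We write $U(s),h(s),r(s),M(s)$ for the coordinates along this orbit.

\medskip
\textsl{3. The rotations preserve the spectrum.} Apply (\ref{eq:flow}) to the ray field and $X_\xi$. For $F$ take in turn $M_{jk}$, $X_\xi S$ and the minors of $\rho$ of order $d_0+1$. We find that for $s$ near $1$ and small $t$ we have $M(s)_{jk}=0$, and that
\[
D(s,t):=r(s)+\left(\frac{(e^{-t\xi}M(s)e^{t\xi})_{ll'}}{h_l(s)-h_{l'}(s)}\right)_{l\ne l'}
\]
is a density matrix of rank $d_0$ whose entropy does not depend on $t$.

From now on let $\xi$ have eigenvalues $\pm i$ on its block. The corresponding $e^{t\xi}$ exhaust $SU(2)$. For fixed $s$ the matrix $D(s,t)$ is a Laurent polynomial in $e^{it}$. Its non-zero eigenvalues $y_1(t),\dots,y_{d_0}(t)$ can be labelled analytically \cite[II.6]{kato} and are algebraic in $e^{it}$. They therefore extend to meromorphic functions on one compact connected Riemann surface.

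We use the classical monodromy argument for logarithms of algebraic functions. Continue the identity $\sum_ly_l\ln y_l=\mathrm{const}$ to a punctured neighbourhood of a point $P$, and then once around $P$. Subtracting the two identities gives
\[
\sum_l\operatorname{ord}_P(y_l)\,y_l\equiv0 .
\]
In particular $\sum_l\operatorname{ord}_P(y_l)\,y_l(0)=0$ for every $P$. The harmonic function $\sum_ly_l(0)\ln|y_l|$ thus has only removable singularities and is constant. This says that the probability vectors $y(0)$ and $y(t)$ have relative entropy zero, so they coincide. By analyticity the characteristic polynomial of $D(s,t)$ is the same for all real $t$.

\medskip
\textsl{4. The limit $s\to0$.} Suppose that $[H_0,\rho_0]\ne0$. Then no eigenspace of $\rho_0$ is invariant under $H_0$. Otherwise the eigenvectors of $H_0$ would fall into two non-empty groups with all mixed pairs in $Z$, and by (\ref{eq:trans}) all pairs would be in $Z$. So the commutator does not vanish identically on any eigenspace, and we can choose an orthonormal basis with
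\[
\rho_0e_l=p_le_l,\qquad[H_0,\rho_0]e_l\ne0\qquad(l=1,\dots,d).
\]
Let $M^0$ be the matrix of $[H_0,\rho_0]$ in this basis. Note that $M^0_{ll'}=0$ if $p_l=p_{l'}$. Let $\mathcal G$ be the affine space of those $g\in\rr^d$ for which $G=\operatorname{diag}(g)$ satisfies (\ref{eq:G}). Outside finitely many hyperplanes of $\mathcal G$ the entries of $g$ are distinct. Take such a $g$.

By Rellich's theorem \cite[II.6]{kato}, $U(s)$ and $h(s)$ extend analytically to all real $s$, possibly with a change in the order of the eigenvalues. The identity $M(s)_{jk}=0$ and the constancy of the characteristic polynomial persist wherever the $h_l(s)$ are distinct, in particular near $s=0$. The columns of $U(0)$ are the $e_l$, up to order and phases. We relabel them to agree with the $e_l$, and again call the distinguished pair $(j,k)$. The phases will play no role. Since $M(s)=s\,U(s)^*[H_0,\rho_0]U(s)$, we get $M^0_{jk}=0$.

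Let $\chi$ be a real polynomial, $\gamma=\chi'$, and let $\gamma[\cdot,\cdot]$ be the divided difference, with $\gamma[p,p]=\gamma'(p)$. Expansion around the diagonal matrix $r(s)$ gives
\[
\tr\chi(D(s,t))=\tr\chi(r(s))+\frac{s^2}2\sum_{l\ne l'}\gamma[p_l,p_{l'}]\,\frac{|(e^{-t\xi}M^0e^{t\xi})_{ll'}|^2}{(g_l-g_{l'})^2}+O(s^3).
\]
So the last sum is independent of $e^{t\xi}\in SU(2)$. This group rotates the vectors $m_l:=(M^0_{jl},M^0_{kl})^{\mathsf T}\in\cc^2$, $l\notin\{j,k\}$, and fixes the entries outside the rows and columns $j,k$. It follows that
\begin{equation}\label{eq:scalar}
\sum_{l\notin\{j,k\}}\left(\frac{\gamma[p_j,p_l]}{(g_l-g_j)^2}-\frac{\gamma[p_k,p_l]}{(g_l-g_k)^2}\right)m_lm_l^*\in\rr\idn\qquad\text{for all }\gamma .
\end{equation}
The pair $(j,k)$ may depend on $g$. But there are finitely many pairs and the conditions are rational in $g$. Hence for one pair with $M^0_{jk}=0$ they hold identically on $\mathcal G$.

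\medskip
\textsl{5. The contradiction.} Row $j$ of $M^0$ is non-zero, so $m_{l_0}\ne0$ for some $l_0$. Put $\mu:=p_{l_0}$ and $I:=\{l\notin\{j,k\}:p_l=\mu\}$. The values of $\gamma$ and $\gamma'$ on the spectrum of $\rho_0$ can be prescribed freely.

Suppose first that $\mu=p_j$; the case $\mu=p_k$ is symmetric. Then $m_l=(0,M^0_{kl})^{\mathsf T}$ for $l\in I$, and $p_k\ne\mu$. Prescribe $\gamma'(\mu)=1$ and all other values zero. The matrix in (\ref{eq:scalar}) then has rank one, which is impossible.

So $\mu\notin\{p_j,p_k\}$. Prescribe $\gamma(\mu)=1$ and all other values zero. Then $\sum_{l\in I}w(g_l)m_lm_l^*$ is scalar, where
\[
w(x):=\frac1{(\mu-p_j)(x-g_j)^2}-\frac1{(\mu-p_k)(x-g_k)^2}.
\]
We claim that the functions $g\mapsto w(g_l)$, $l\in I$, are linearly independent on $\mathcal G$. This makes $m_{l_0}m_{l_0}^*$ scalar and gives the desired contradiction. There are three cases.
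\begin{itemize}
\item \emph{$\mu=0$ or $\#I\ge3$.} Any one $g_l$, $l\in I$, can be moved to the pole $g_j$ while the others stay away from both poles.

\item \emph{$\mu>0$ and $I=\{l,l'\}$.} Here $g_l+g_{l'}=2\ln\mu$. The same argument works unless $g_j+g_k=2\ln\mu$ on all of $\mathcal G$. In that case $p_jp_k=\mu^2$, and hence $p_j\ne p_k$. Letting $g_l\to g_j$ and $g_l\to g_k$ in a relation $c\,w(g_l)+c'w(g_{l'})=0$ yields
\[
\frac c{\mu-p_j}=\frac{c'}{\mu-p_k},\qquad\frac c{\mu-p_k}=\frac{c'}{\mu-p_j}.
\]
A non-zero solution requires $\mu=(p_j+p_k)/2$. But the arithmetic and geometric means of distinct numbers differ.

\item \emph{$\mu>0$ and $\#I=1$.} We need $w(\ln\mu)\not\equiv0$. If $p_j,p_k$ are positive and distinct, take $g_j=\ln p_j$ and $g_k=\ln p_k$, and use that $p\mapsto(\mu-p)(\ln\mu-\ln p)^2$ is strictly decreasing. Otherwise one of $g_j,g_k$ can be moved to $\ln\mu$ while the other stays away from it.
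\end{itemize}
Hence $[H_0,\rho_0]=0$. $\qquad\Box$

\section{Two examples}

1. For a qubit we can compute the constant in a linear loss. Let $P=(P_1,P_2,P_3)$ be the Pauli matrices and $\psi=\frac12(\idn+r_1P_1+r_3P_3)$ with $r_1>0$. Fix $\theta>0$, and for a unit vector $u\in\rr^3$ put $\vphi_u:=e^{\theta u\cdot P}/(2\cosh\theta)$. Let $\vphi:=\vphi_{(0,0,1)}$, and let $\Phi_\delta$ consist of the $\vphi_u$ whose axis is within the angle $\delta$ of $(0,0,1)$. If the axis is known, the worst rate over $\Phi_\delta$ is
\[
\min_{\vphi_u\in\Phi_\delta}S(\psi,\vphi_u)=S(\psi,\vphi)-r_1\theta\,\delta+O(\delta^2).
\]
We claim that the best rate which one typical sequence achieves uniformly on $\Phi_\delta$ is
\[
S(\psi,\vphi)-r_1(\sinh\theta)\,\delta+O(\delta^2).
\]
Both directions use the expansion
\[
Y_u:=\ln(\vphi^{-1/2}\vphi_u\vphi^{-1/2})=(\sinh\theta)(u_1P_1+u_2P_2)+O(\delta^2).
\]

For the converse take $u=(\sin\delta,0,\cos\delta)$ and $W(z)=\vphi^{z/2}e^{zY_u/2}$, a function of the kind used in \cite{sbt}. Then $W(1+it)W(1+it)^*=\vphi^{it/2}\vphi_u\vphi^{-it/2}$ lies in $\Phi_\delta$. Lemma~\ref{interp} bounds the rate by $S(\psi,\vphi)-\tr\psi Y_u$, as claimed.

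The sequence of Proposition~\ref{noe} attains this value. It is a sum of the projections $p_{j,m}$ onto total spin $j$ and third spin component $m$, with $2j/n=(r_1^2+r_3^2)^{1/2}+o(1)$ and $2m/n=r_3+o(1)$. Put $y=\delta\sinh\theta$ and $x=yr_3/r_1$. We have
\[
e^{xP_3/2}e^{Y_u}e^{xP_3/2}\le e^{O(\delta^2)}\exp\bigl(xP_3+(\sinh\theta)(u_1P_1+u_2P_2)\bigr).
\]
Tensor powers of diagonal matrices act as scalars on the range of $p_{j,m}$, so
\[
\vphi_u^{\otimes n}(p_{j,m})\le\vphi^{\otimes n}(p_{j,m})\exp\Bigl(2j\sqrt{x^2+y^2}-2mx+O(n\delta^2)\Bigr).
\]
The exponent equals $n(r_1y+O(\delta^2)+o(1))$, which proves the claim. Not knowing the axis thus costs an additional $r_1(\sinh\theta-\theta)\delta$ to first order.

\medskip
2. We return to the second example of \cite{sanov}. Let $v,w$ be an orthonormal basis of $\cc^2$ and $\psi=|w\rangle\langle w|$. Put $v_t=v\cos t+w\sin t$, fix $0<t_0<\pi/2$, and consider the smoothed references
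\[
\vphi_{t,\eta}:=(1-\eta)|v_t\rangle\langle v_t|+\eta\idn/2,\qquad|t|\le t_0,\quad0<\eta\le\tfrac12 .
\]
They are regular for $t\neq0$. For fixed $\eta$ they form an arc in one unitary orbit, and the proof of Theorem~\ref{main} shows that the shortest list has length of order $1/\eps$.

If $\eta$ varies as well, no finite list suffices, however large $\eps$ is. Suppose that $N$ sequences did, and fix $\eta$. One of them is $\eps$-optimal for a set of $t$ of measure at least $2t_0/N$. The function $q_n(t):=\langle v_t^{\otimes n},p_nv_t^{\otimes n}\rangle$ is a trigonometric polynomial of degree at most $2n$. It satisfies $q_n(t)\le2^n\vphi_{t,\eta}^{\otimes n}(p_n)$, and $S(\psi,\vphi_{t,\eta})\ge\cos^2t_0\,\ln(2/\eta)$. Hence for large $n$ there is a set $E_n$ of measure at least $t_0/N$ on which
\[
q_n\le\bigl(2e^{\eps+1}(\eta/2)^{\cos^2t_0}\bigr)^n .
\]
The Tur\'an--Nazarov inequality \cite{nazarov} states that $\sup|q_n|\le(C/|E_n|)^{4n}\sup_{E_n}|q_n|$, with an absolute constant $C$. For small $\eta$ this contradicts $q_n(\pi/2)=\psi^{\otimes n}(p_n)\to1$. The restriction to $\kappa>0$ in Theorem~\ref{main} therefore cannot be dropped.

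\end{document}
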